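# Unstable Equilibria of CLF-CBF Quadratic Programs Can Delay Convergence Exponentially

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quadratic programs (QPs) that combine a control Lyapunov function (CLF) with control barrier functions (CBFs) create undesirable equilibria. The usual remedy is to make these equilibria unstable. We show that instability does not prevent exponentially long delays, and we find the sharp threshold for such delays. We consider the integrator in $\mathbb R^n$, $n\ge2$, among well-separated congruent copies of a smooth, strongly convex obstacle. The CLF is radial and satisfies uniform bounds, and its pull tends to a positive constant far from the goal. All undesirable equilibria are then hyperbolic saddles. Let $\nu$ be the barrier gain at the boundary, divided by the product of the limiting pull and the least mean curvature of the obstacle. If $\nu<1$, then in every arrangement the safe states within distance $R$ reach a fixed goal ball in time $O(R)$, except for a set of volume $e^{-R}$. If $\nu>1$, there are finely tuned arrangements in which all but an arbitrarily small fraction of these states need time exponential in $R$. In the plane, with $\nu>1$, the worst-case mean time among $N$ obstacles is $\nu^{N+o(N)}$.

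## I. INTRODUCTION

The QP of Ames, Grizzle and Tabuada [1] imposes safety as a hard constraint and the decrease of a CLF as a soft one. It has become a standard tool in safety-critical control [2]. Reis, Aguiar and Tabuada [3] showed that it creates equilibria on the boundary of the safe set, and gave a curvature condition under which they are asymptotically stable.

Undesirable equilibria cannot in general be removed, for topological reasons [4]. Later work has therefore removed some of them [5], made the remaining ones unstable or confined their basins to null sets [6], [7], and classified the resulting phase portraits [8]. For a broad class of barriers, the equilibria and their stability do not depend on the CBF chosen for a given safe set, or on its gain [9]. These results suggest that the problem found in [3] is solved once all undesirable equilibria are saddles, and that the barrier gain plays no part in it.

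However, these results do not bound the time needed to reach the goal. A robot that waits exponentially long behind an obstacle is, in practice, deadlocked.

This paper studies that time in a setting favorable to the QP: the integrator, a radial CLF with uniform bounds, and well-separated congruent strongly convex obstacles. The deciding quantity is the *trace* of the Jacobian computed in [3], which does depend on the gain. First, we prove that uniformly positive traces give linear travel time in every arrangement, outside an exponentially small set of initial states. Second, we prove in every dimension $n\ge 2$ that obstacles with uniformly negative trace can be arranged to cause exponential delays. Finally, when the pull of the CLF has a limit, we obtain a sharp threshold for the gain and the exact growth rate in the plane.

Several ingredients have precedents. Geometric growth of passage times along connected saddles is classical for heteroclinic cycles [10], [11], as is the logarithmic dependence of these times on noise [12]. Du et al. [13] used this mechanism to build objective functions on which gradient descent is exponentially slow, and Zuo [14] gave a planar example. Here the controller and the obstacle shape are prescribed, and only the placements can be chosen. For $n\ge3$, moreover, each saddle spreads nearby trajectories apart, so connecting saddles is not enough. Our upper bound refines the volume argument of Rantzer [15]. Angeli [16] noted that saddles of negative divergence obstruct smooth density functions.

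**Notation.** We write $\hat x=x/\|x\|$ and $[s]_+=\max(s,0)$. The closed ball with center $x$ and radius $r$ is $B(x,r)$, and $x^\perp$ is the orthogonal complement of $x$. The *mean curvature* $H$ of a convex hypersurface is the sum of its principal curvatures, so a sphere of radius $r$ has $H=(n-1)/r$.

## II. QUADRATIC PROGRAMS AMONG CONVEX OBSTACLES

Consider $\dot x=u$ in $\mathbb R^n$, $n\ge2$. Fix a weight $p>0$, a class $\mathcal K$ function $\gamma$, and a $C^1$ radial CLF $V(x)=\psi(\|x\|)$ with $\psi'>0$ on $(0,\infty)$. Define
$$\beta(R)=p\,\gamma(\psi(R))\,\psi'(R),\qquad m(R)=1+p\,\psi'(R)^2 .$$
We call $\beta=p\gamma(V)\|\nabla V\|$ the *pull*. The *goal* is the ball $B(0,R_0)$, where $R_0\ge1$.

**Assumption II.1.** There is $K\ge1$ such that $\beta\le K$. On $[R_0/2,\infty)$, the functions $\beta$ and $m$ are $C^2$, and $1/\beta$, $m$ and the first two derivatives of $\beta$ and $m$ are bounded by $K$.

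**Assumption II.2.** The function $h:\mathbb R^n\to\mathbb R$ is smooth, has a negative minimum at $0$, and satisfies $K^{-1}I\le\nabla^2h\le KI$. The extended class $\mathcal K_\infty$ function $\alpha$ is smooth, and $\inf_{s>0}\alpha(s)/s>0$.

The model obstacle is $\mathcal O=\{h\le0\}$, and $H_{\min}$ is the least mean curvature of its boundary. The *barrier gain* is $a=\alpha'(0)>0$.

Since $h$ grows quadratically and $\nabla h$ linearly, we can fix $\rho$ such that
$$\alpha(h(z))>K\|\nabla h(z)\|\quad\text{for }\|z\|\ge\rho. \tag{1}$$
We also fix a separation $L\ge L_0$. The constant $L_0$ depends only on $n,K,h,\rho$ and is specified in the Appendix.

**Definition II.1 (Worlds).** A *world* is a finite family of obstacles $\mathcal O_i=c_i+Q_i\mathcal O$, $i=1,\dots,N$, with $Q_i\in\mathcal{SO}(n)$, $\|c_i\|\ge R_0+L$, and $\|c_i-c_j\|\ge L$ for $i\ne j$. Its barriers are $h_i(x)=h(Q_i^{\mathsf T}(x-c_i))$. Its safe set is $\mathcal C=\{x:h_i(x)\ge0\text{ for all }i\}$.

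### A. Quadratic program formulation

The controller $k(x)$ is that of [1], [3], with one barrier constraint for each obstacle. It is the $u$-component of the solution of
$$\min_{u,w}\ \|u\|^2+pw^2\quad\text{s.t.}\quad \nabla V^{\mathsf T}u+\gamma(V)\le w,\qquad \nabla h_i^{\mathsf T}u\ge-\alpha(h_i)\ \ \forall i. \tag{2}$$

Eliminating $w$ gives the cost $\|u\|^2+p[\nabla V^{\mathsf T}u+\gamma(V)]_+^2$. On $\mathcal C$ the input $u=0$ is feasible. Whenever the bracket is negative, scaling $u$ down lowers the cost, with or without the positive part. The positive part can therefore be dropped. For $x\in\mathcal C\setminus\{0\}$ this gives
$$k(x)=\operatorname*{argmin}_{u}\left\{u^{\mathsf T}Mu+2\beta\,\hat x^{\mathsf T}u\ :\ \nabla h_i^{\mathsf T}u\ge-\alpha(h_i)\ \forall i\right\}, \tag{3}$$
where $M=I+(m-1)\hat x\hat x^{\mathsf T}$.

**Remark II.1.** The proofs use only (3), with continuous $\beta>0$ and $m\ge1$ satisfying Assumption II.1. With $m\equiv1$, they also cover the standard CBF safety filter applied to the nominal input $-\beta\hat x$.

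The *travel time* $T(x)\in[0,\infty]$ is the first time at which the closed-loop trajectory from $x$ lies in the goal.

Both assumptions hold throughout. Positive constants $c,C$ may change from line to line. They depend only on $n,K,h,\alpha,L$ and on any parameters explicitly indicated. They never depend on the world, on $N$ or on $R_0$.

## III. ANALYSIS OF THE CLOSED-LOOP SYSTEM

### A. Equilibrium points

The first result says that this setting has the qualitative behavior sought in earlier work. Its Jacobian formula is that of [3], and a similar curvature condition appears in [17]. We include a proof in Appendix A because we need estimates that are uniform over all worlds.

**Theorem 1.** *In every world, $\mathcal C$ is forward invariant. The equilibria in $\mathcal C\setminus\{0\}$ are the points $x_i^\star$ of the obstacles $\mathcal O_i$ that are farthest from the origin, one for each obstacle. The Jacobian at $x_i^\star$ has the eigenvalue $-a$ and $n-1$ positive eigenvalues, whose sum is*
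$$\mu_i=\beta(\|x_i^\star\|)\Big(H(x_i^\star)-\frac{n-1}{\|x_i^\star\|}\Big). \tag{4}$$
*All safe states outside $N$ curves converge to the origin.*

We call $\nu_i=a/\mu_i$ the *saddle ratio*. The trace of the Jacobian is $\mu_i-a$, which is positive exactly when $\nu_i<1$.

### B. An upper bound on the travel time

**Theorem 2.** *Let $0<\nu<\nu'$ and $\ell_0\ge0$. There is $C=C(\nu,\nu',\ell_0)$ with the following property. Suppose that a world with $N$ obstacles has $\nu_i\le\nu$ whenever $\|x_i^\star\|\ge R_0+\ell_0$. Then, for all $R\ge R_0$ and $s\ge0$,*
$$T(x)\le C\,(R+s)\sum_{0\le j\le\min(N,R)}(\nu')^{j}$$
*for all $x\in\mathcal C\cap B(0,R)$ outside a set of volume at most $e^{-s}$.*

The proof is in Appendix B. When $\nu<1$, we may take $\nu'<1$, and the sum is bounded however many obstacles there are.

### C. Exponential delays

**Theorem 3.** *Let $\nu>1$. There are $c>0$ and $\Lambda>1$, depending on $\nu$, with the following properties. Suppose that $D\ge R_0$, $0<\ell\le D$, and*
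$$a\ge\nu\,\beta(R)\,H_{\min}\quad\text{for all }R\in[D,D+\ell].$$

*(a) If $N\ge1$ and $(N+1)L\le\ell$, there are a world with $N$ obstacles and a ball of radius $c$ in $\mathcal C\cap B(0,D+\ell+1)$ on which $T\ge c\Lambda^N$. For $n=2$, one can achieve $T\ge c\,\nu^N$.*

*(b) Let $\varepsilon>0$, and let $\ell$ be sufficiently large in terms of $\nu$ and $\varepsilon$. For every probability distribution of initial states on $\{\|x\|\ge D+\ell\}$, there is a world in which $T\ge e^{c'\ell}$ with probability at least $1-\varepsilon$. Its obstacles lie in $\{D<\|x\|<D+\ell\}$, and $c'=c'(\nu,\varepsilon)>0$.*

*(c) Let $N$ be as in (a), and let $0<\Delta\le c$. There are a world with $N$ obstacles and a ball of radius $c$ in $\mathcal C\cap B(0,D+\ell+1)$ from which every solution of $\dot x=k(x)+d(t)$, with $\|d(t)\|\le\Delta$, needs time at least*
$$c\sum_{j=1}^N\min\{\Lambda^j,\log(1/\Delta)\}$$
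*to reach the goal.*

The proof is in Appendix C. Its idea is as follows. A beam of trajectories of width $e^{-q}$ can be held near a saddle for a time proportional to $q$. If the trace is negative, the cross-sectional volume of the beam shrinks exponentially in that time. The beam may be stretched in some directions, but rotating the next obstacle about the beam keeps its sides balanced. Thus $q$ is multiplied by a fixed factor at each obstacle.

**Remark III.1.** These are worst-case results, and the construction places the obstacles very precisely. Part (c) shows what the construction retains under disturbances: each late obstacle costs a time of order at least $\log(1/\Delta)$. We claim no delay for randomly placed obstacles.

## IV. GAIN SELECTION FOR QP-BASED CONTROLLERS

Theorems 2 and 3 meet at a single value of the gain. Let $\mathcal T_N$ be the supremum, over worlds with $N$ obstacles, of the mean of $T$ on $\mathcal C\cap B(0,4LN)$.

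**Theorem 4.** *Suppose that Assumptions II.1 and II.2 hold and that $\beta(R)\to\beta_\infty$ as $R\to\infty$. Set*
$$\nu=\frac{\alpha'(0)}{\beta_\infty H_{\min}}.$$

*(i) If $\nu<1$, there is $C$ such that, in every world and for all $R\ge R_0$ and $s\ge0$, we have $T\le C(R+s)$ on $\mathcal C\cap B(0,R)$ outside a set of volume at most $e^{-s}$.*

*(ii) If $\nu>1$, then for every $\varepsilon>0$ there is $c>0$ with the following property. For all large $R$, some world has $T\ge e^{cR}$ on all but a fraction $\varepsilon$ of $\mathcal C\cap B(0,R)$.*

*(iii) In every dimension, $\limsup_N\mathcal T_N^{1/N}\le\max(1,\nu)$, and $\liminf_N\mathcal T_N^{1/N}>1$ if and only if $\nu>1$. For $n=2$,*
$$\lim_{N\to\infty}\mathcal T_N^{1/N}=\max(1,\nu).$$

*The constants in this theorem may also depend on the function $\beta$.*

The proof is in Appendix D.

**Remark IV.1.** The resulting design rule is $\alpha'(0)<\beta_\infty H_{\min}$. It involves only the slope of $\alpha$ at zero, so it can be met by changing $\alpha$ in an arbitrarily small neighborhood of zero. Such a change leaves the safe set, the equilibria and their stability as they were, yet it turns an exponential worst case into a linear one. The constant in (i) depends on the modified $\alpha$.

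## V. EXAMPLES

**Bounded speed.** Take $V(x)=\sqrt{1+\|x\|^2}-1$, $\gamma(s)=\gamma_0s/(1+s)$ and $\alpha(s)=as$. Use the spherical barrier $h(z)=\frac12(\|z\|^2-r^2)$ of [3]. Then $\beta_\infty=p\gamma_0$, so
$$\nu=\frac{a\,r}{(n-1)\,p\,\gamma_0}.$$
If $ar=\frac32p\gamma_0$, then $\mathcal T_N=(3/2)^{N+o(N)}$ among discs in the plane. The same parameters give $\mathcal T_N=O(N)$ among balls in $\mathbb R^3$.

**Quadratic CLF.** Take $V(x)=\frac12\|x\|^2$ and $\gamma(s)=\gamma_0s$, with goal $B(0,1)$ and initial states in $B(0,2)$. Let the obstacles be balls of small radius $r$, with centers at least $Lr$ from each other and from the goal. Use the spherical barrier with gain $a/r$, so that each constraint acts within a fixed multiple of $r$.

Here $\beta(R)=p\gamma_0R^3/2$. Since $\|x\|$ never increases, we may flatten $\beta$ and $m$ beyond $R=2$, keeping $\beta$ nondecreasing. Dividing space and time by $r$ then gives (3) with unit balls, gain $a$, $R_0=1/r$, and $K$ independent of $r$. Put $a_\star=(n-1)p\gamma_0/2$.

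- If $a<a_\star$, the saddle ratios are uniformly below one for small $r$. By Theorem 2, the mean travel time is bounded uniformly over small $r$ and all arrangements.
- If $a>a_\star$, apply Theorem 3(b) to a thin shell around the goal. For each $\varepsilon>0$ and all small $r$, some arrangement has $T\ge e^{c/r}$ on all but a fraction $\varepsilon$ of the safe states with $1\le\|x\|\le2$. Here $c>0$ does not depend on $r$.

## VI. CONCLUSIONS

For the integrator with a radial CLF among separated strongly convex obstacles, instability of the undesirable equilibria gives almost global convergence but does not prevent exponential delays. Under the assumptions of Theorem 4, such delays occur in the worst case exactly when the barrier gain exceeds the limiting pull times the least mean curvature. The precise growth at $\nu=1$ and the exact exponential rate for $n\ge3$ remain open, as do extensions to systems with drift.

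## VII. APPENDIX

Let $G=\max_{\partial\mathcal O}\|\nabla h\|$. We take $L_0=\max\{2KG+\rho,\ C_n(\rho+1)\}$, where $C_n\ge5$ is sufficiently large in terms of $n$.

### A. Proof of Theorem 1

**The closed loop.** The segment from $0$ to $k$ is feasible in (3), so optimality gives $k^{\mathsf T}Mk+\beta\hat x^{\mathsf T}k\le0$. Hence $\|k\|\le K$, the norm $\|x\|$ is nonincreasing along safe trajectories, and
$$\int_0^t\|k(x(s))\|^2\,ds\le K\big(\|x(0)\|-\|x(t)\|\big). \tag{5}$$

The bound $\|k\|\le K$ remains true if constraints are deleted. By (1), constraint $i$ can therefore be deleted outside $B(c_i,\rho)$. These balls are disjoint, so at most one constraint matters at each point. With $v=\beta/m$, we obtain
$$k=-v\hat x+\sum_i[\sigma_i]_+Z_i,\qquad \sigma_i=v\,\hat x^{\mathsf T}\nabla h_i-\alpha(h_i),\qquad Z_i=\frac{M^{-1}\nabla h_i}{\nabla h_i^{\mathsf T}M^{-1}\nabla h_i}. \tag{6}$$
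The term $[\sigma_i]_+$ vanishes outside $B(c_i,\rho)$, so the motion is radial outside these balls. Where $\sigma_i>0$,
$$Mk=-\beta\hat x+\lambda\nabla h_i\ \text{ with }\lambda>0,\qquad \nabla h_i^{\mathsf T}k=-\alpha(h_i). \tag{7}$$

For the estimates, cut off $Z_i$ near $c_i$, and cut off $v\hat x$ inside the goal. This does not change $k$ on $\mathcal C\cap\{\|x\|\ge R_0\}$ or near the obstacle boundaries. It makes $k$ globally Lipschitz, with a uniform constant $\Gamma$. Denote its flow by $\Phi_t$. The inequalities $\dot h_i\ge-\alpha(h_i)$ give forward invariance of $\mathcal C$.

**The equilibria.** Fix an obstacle and drop its index. Let $x^\star$ be a point of it farthest from the origin, and put $R^\star=\|x^\star\|$. Then $\nabla h(x^\star)=g\hat x^\star$ with $c\le g\le G$. By (6), $k(x^\star)=0$ and $\sigma(x^\star)\ge c$. Thus $\sigma>0$, and $k$ has uniform $C^2$ bounds, on a ball of uniform radius about $x^\star$.

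Let $J=Dk(x^\star)$. Differentiating the second identity in (7) gives $\nabla h^{\mathsf T}J=-a\nabla h^{\mathsf T}$. The tangent space of the obstacle is therefore invariant, and the remaining eigenvalue is $-a$.

Differentiating the first identity along the tangent space, with $\lambda(x^\star)=\beta/g$, shows that $J$ restricts there to $\beta(S-I/R^\star)$, where $S$ is the shape operator. We have $S\ge I/(KG)$ and $R^\star\ge2KG$. This proves the eigenvalue statement and (4), and it gives $c\le\mu_i\le C$.

We next prove that
$$\|k(x)\|\ge c\min\{1,\min_i\|x-x_i^\star\|\}\quad\text{on }\mathcal C\cap\{\|x\|\ge R_0\}. \tag{8}$$
Suppose that $\epsilon=\|k(x)\|$ is small. Since $v\ge K^{-2}$, (7) holds for some obstacle. It gives $h(x)\le C\epsilon$ and $\|\mathbf n(x)-\hat x\|\le C\epsilon$, where $\mathbf n=\nabla h/\|\nabla h\|$. The point $y$ of that obstacle nearest to $x$ then satisfies $\|x-y\|\le C\epsilon$ and $\|\mathbf n(y)-\hat y\|\le C\epsilon$. Strong convexity gives
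$$\frac{\|y-x^\star\|^2}{KG}\le(\mathbf n(y)-\mathbf n(x^\star))^{\mathsf T}(y-x^\star)\le\Big(C\epsilon+\frac{\|y-x^\star\|}{L-\rho}\Big)\|y-x^\star\|.$$
Since $L-\rho\ge2KG$, we get $\|x-x^\star\|\le C\epsilon$. This proves (8), and with it the uniqueness of the equilibrium on each obstacle.

If a safe trajectory never reaches the goal, then $k(x(t))\to0$ by (5) and uniform continuity. By (8), it converges to a saddle, so it lies on one of $N$ one-dimensional stable manifolds. Inside the goal the original feedback is $-v\hat x$, which drives the state to the origin. ∎

**Neighborhoods of the saddles.** We record some consequences for later use. For a small uniform $\epsilon_0>0$, put
$$U_i=\{x\in\mathcal C:\ h_i(x)\le\epsilon_0,\ \|x\|\ge\|x_i^\star\|-\epsilon_0\}.$$
With $\xi=x-x^\star$, we have $\xi^{\mathsf T}\hat x^\star\ge\|x\|-R^\star-\|\xi\|^2/(2R^\star)$. Strong convexity therefore gives
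$$h(x)+g\,(R^\star-\|x\|)\ge\|\xi\|^2/(4K).$$
Hence $U_i\subset B(x_i^\star,C\sqrt{\epsilon_0})$, and $\dot h_i=-\alpha(h_i)$ on $U_i$. The following facts hold for safe trajectories until they reach the goal.

- **(F1)** Each $U_i$ is visited during at most one time interval. Indeed, $h_i$ is nonincreasing in $U_i$, and $\|x\|$ is nonincreasing everywhere.
- **(F2)** After a time $\tau$ in $U_i$, we have $h_i\le Ce^{-a\tau}$, because $1/\alpha(s)-1/(as)$ is bounded near zero. Also, $\operatorname{vol}(U_i\cap\{h_i\le s\})\le Cs$.
- **(F3)** By (5) and (8), the time spent outside $\bigcup_iU_i$ is at most $C$ times the decrease of $\|x\|$. Between two visits there is a radial flight of length at least $L-2\rho\ge1$.
- **(F4)** By (8), $|\operatorname{div}k-(\mu_i-a)|\le C\|k\|$ on $U_i$.

### B. Proof of Theorem 2

The feedback is only Lipschitz, and trajectories may be tangent to the sets $\{\sigma_i=0\}$. The next lemma handles this by averaging.

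Let $\mathcal N$ be the null set on which some $[\sigma_i]_+$ is not differentiable. For $x\notin\mathcal N$ and $\delta\le1$, define
$$\omega_\delta(x)=\sup_{\|\xi\|\le\delta}\|k(x+\xi)-k(x)-Dk(x)\xi\|.$$
Call $x$ *regular* if $\Phi_s(x)\notin\mathcal N$ for almost every $s\in\mathbb R$. Regularity is invariant under the flow. Since each $\Phi_s$ is bi-Lipschitz, Fubini's theorem shows that almost every point is regular.

**Lemma 1.** *Outside the balls $B(c_i,\rho+1)$, we have $\omega_\delta\le C\delta^2$. The integral of $\omega_\delta$ over each of these balls is at most $C\delta^2$. At a regular point $x$, the map $\Phi_t$ is differentiable, and*
$$\det D\Phi_t(x)=\exp\int_0^t\operatorname{div}k(\Phi_s(x))\,ds.$$
*Moreover, if $\|\xi\|e^{\Gamma t}\le\delta\le1$, then*
$$\|\Phi_t(x+\xi)-\Phi_t(x)-D\Phi_t(x)\xi\|\le e^{\Gamma t}\int_0^t\omega_\delta(\Phi_s(x))\,ds. \tag{9}$$

*Proof.* Apart from $[\sigma_i]_+$, the factors in (6) have uniform $C^2$ bounds where they matter. It therefore suffices to bound the Taylor remainder of $F=[\sigma_i]_++C\|x-c_i\|^2$. For large $C$, this function is convex on the $\sqrt n$-neighborhood of the cube circumscribed about $B(c_i,\rho+1)$.

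The remainder of $F$ is nonnegative and convex in $\xi$. The ball $B(0,\delta)$ lies in the convex hull of the vectors $\pm\xi_l$, where $\xi_l$ is $\sqrt n\,\delta$ times the $l$-th coordinate vector. The remainder is thus at most
$$\sum_{l=1}^n\big(F(x+\xi_l)+F(x-\xi_l)-2F(x)\big).$$
When integrated over the cube, each second difference telescopes to first differences over two slabs of width $\sqrt n\,\delta$. Since $F$ is Lipschitz, the integral is $O(\delta^2)$.

Now let $\dot Y=Dk(\Phi_s(x))Y$ with $Y(0)=I$. Grönwall's inequality gives (9) with $Y(t)$ in place of $D\Phi_t(x)$. The quotient $\omega_\delta/\delta$ is bounded and tends to zero off $\mathcal N$. Dominated convergence then gives $D\Phi_t(x)=Y(t)$, and Liouville's formula gives the determinant. ∎

We now prove the theorem. Fix a small $\varepsilon>0$, and define
$$\Psi=\sum_i\mathbf 1_{U_i}\,h_i^{\varepsilon-1},\qquad W(x)=\sum_{t=0}^\infty e^{-\varepsilon t}\,\Psi(\Phi_t(x))\det D\Phi_t(x).$$
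By (F2), each term of $\Psi$ has integral at most $C/\varepsilon$. At most $CR^n$ of the sets $U_i$ meet $B(0,R)$, and $\mathcal C\cap B(0,R)$ is forward invariant. A change of variables gives $\int_{\mathcal C\cap B(0,R)}W\le C_\varepsilon R^n$. By Markov's inequality,
$$\log W(x)\le s+C_\varepsilon R \tag{10}$$
outside a subset of volume at most $e^{-s}$.

Take a regular $x$ that satisfies (10) and has $T(x)<\infty$. By (F1) and (F3), its trajectory makes at most $\min(N,R)$ visits to the sets $U_i$. Number the visits of duration at least one in chronological order, and relabel the obstacles accordingly. Let their durations be $\tau_1,\tau_2,\dots$, and put
$$S_j=\sum_{i\le j}\mu_i\tau_i .$$
All other time before $T(x)$ totals at most $CR$.

Let $t$ be an integer in the last unit of time of visit $j$. Then $t\le C(R+S_j)$. By (F4), (5) and the Cauchy–Schwarz inequality,
$$\log\det D\Phi_t(x)\ge\sum_{i\le j}(\mu_i-a)\tau_i-C\sqrt{Rt}-CR .$$
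By (F2), $\log\Psi(\Phi_t(x))\ge(1-\varepsilon)a\tau_j-C$. Keep only the $t$-th term of $W$ in (10), and use $\sqrt{Rt}\le\varepsilon t+R/\varepsilon$. The two terms $\pm a\tau_j$ cancel, and we obtain
$$(1-C_0\varepsilon)S_j\le\sum_{i<j}\nu_i\mu_i\tau_i+C_\varepsilon(R+s),$$
where $C_0$ does not depend on $\varepsilon$.

Choose $\varepsilon$ so that $1-C_0\varepsilon\ge\nu/\nu'$. As long as all earlier saddles have norm at least $R_0+\ell_0$,
$$S_j\le\nu'S_{j-1}+C(R+s).$$
By (F3), at most $\ell_0+C$ visits remain after that. For these, $S_j\le CS_{j-1}+C(R+s)$. Solving the recursions and using $T(x)\le CR+C\max_jS_j$ proves the theorem. ∎

### C. Proof of Theorem 3

Let $\Sigma_j$ be the sphere about the origin of radius $D+(N+1-j)L$, for $j=0,\dots,N$. We put one obstacle in each shell between consecutive spheres, with its center at the middle radius. Every such placement is a world. Within a shell only its own obstacle matters, and the motion is radial within distance $2$ of each sphere.

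Place each obstacle so that its outward normal at a point of least mean curvature points radially away from the origin. Translating along that ray puts the center at the required radius. By (6), the chosen point is an equilibrium, so it is the saddle. By (4), its unstable eigenvalues have sum $\mu\le a/\nu$. We remain free to rotate each obstacle about the origin, which rotates its closed loop.

**Step 1: one shell.** Consider the world consisting of one such obstacle. The *crossing time* of a state is the time it takes to reach the inner sphere, and $P(x)$ denotes the point reached.

By (F4) and (8), we have $|\operatorname{div}k-(\mu-a)|\le C\|k\|$ at almost every safe point outside the goal. Let $y$ be a regular point within distance $1$ of the outer sphere. Then (5) gives
$$|\log\det D\Phi_t(y)-(\mu-a)t|\le C\sqrt t \tag{11}$$
for all $t$ up to the crossing time of $y$.

The stable eigenvector is transverse to the obstacle, so exactly one branch of the stable manifold approaches $x^\star$ through $\mathcal C$. Followed backward, this branch has increasing norm greater than $\|x^\star\|$, so it stays safe. By (5) and (8), it meets the outer sphere, at a single point $x_s$. Every other point of that sphere has finite crossing time.

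**Lemma 2.** *There are $\eta,b,\tau_0>0$, depending on $\nu$, with the following property. For $\tau\ge\tau_0$ and $0<\delta\le e^{-b\tau}$, there are a point $\bar x$ on the outer sphere and a linear map $A:\bar x^\perp\to P(\bar x)^\perp$ such that:*

*1) The singular values of $A$ lie in $[e^{-b\tau},e^{b\tau}]$, and their product is at most $e^{-\eta\tau}$.*

*2) Every $x$ on the outer sphere with $\|x-\bar x\|\le\delta$ has crossing time in $[\tau,b\tau]$, and*
$$\|P(x)-P(\bar x)-A\pi(x-\bar x)\|\le e^{b\tau}\delta^2,$$
*where $\pi$ is the orthogonal projection onto $\bar x^\perp$.*

*Proof.* A trajectory starting within $e^{-\Gamma\tau}$ of $x_s$ stays within distance $1$ of the trajectory of $x_s$ until time $\tau$. Its crossing time therefore exceeds $\tau$. Let $E=B(x_s,e^{-\Gamma\tau}/4)$.

Suppose that $y\in E$ has crossing time greater than a large number $t$. By (F1) and (F3), its trajectory lies in $U$ throughout $[C_1,t-C_1]$, for a uniform $C_1$. By (F2), $\Phi_{t-C_1}(y)$ lies in a fixed set of volume at most $Ce^{-at}$. By (11), the set of such $y$ has volume at most $e^{-\mu t+C\sqrt t}$. Since $\mu\ge c$, there is $b_1$ such that at least half of $E$ has crossing time at most $b_1\tau$.

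Put $\delta'=2\delta e^{\Gamma b_1\tau}$, which is at most $1$ if $b$ is large. Lemma 1 and a change of variables give
$$\int_E\int_0^{b_1\tau}\omega_{\delta'}(\Phi_s(y))\,ds\,dy\le e^{C\tau}\delta^2 .$$
Since $\operatorname{vol}E\ge e^{-C\tau}$, we can choose a regular $y\in E$ whose crossing time $t$ lies in $[\tau,b_1\tau]$ and whose inner integral is at most $e^{C\tau}\delta^2$. Put $Y=D\Phi_t(y)$. By (9),
$$\|\Phi_t(y+\xi)-\Phi_t(y)-Y\xi\|\le e^{C\tau}\delta^2\quad\text{for }\|\xi\|\le2\delta.$$
The constants $C$ here do not depend on $b$.

Write $y=\theta\bar x$ with $\bar x$ on the outer sphere, so that $\theta\in[\frac12,2]$ and $\|\bar x-x_s\|\le e^{-\Gamma\tau}/2$. The motion is radial near both spheres. Thus $P(x)$ is the radial projection of $\Phi_t(\theta x)$ onto the inner sphere, and the crossing time of $x$ is at most $t+C$. For large $b$, this proves 2) with $A=\theta\pi'Y|_{\bar x^\perp}$, where $\pi'$ projects onto $P(\bar x)^\perp$.

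Finally, $Yk(y)=k(\Phi_t(y))$. Both velocities are radial and have norm between $c$ and $C$. Hence $Y$ is block triangular for the splittings into radial and tangential parts, and
$$|\det A|\le C\det Y,\qquad \|A^{\pm1}\|\le Ce^{\Gamma t}. \tag{12}$$
Since $\mu-a\le-a(1-1/\nu)$, statement 1) follows from (11) and (12). ∎

**Step 2: the cascade.** Let $x_j\in\Sigma_j$, and let $f_1,\dots,f_{n-1}$ be an orthonormal basis of $x_j^\perp$. The *box* with exponents $q_1,\dots,q_{n-1}$ consists of the points $x\in\Sigma_j$, in the hemisphere centered at $x_j$, such that
$$|f_l^{\mathsf T}(x-x_j)|\le e^{-q_l}\quad\text{for all }l.$$
Let $q$ be the mean of the exponents. Call the box *balanced* if any two exponents differ by at most $q/5$.

Start on $\Sigma_0$ with a box whose exponents all equal a large constant. Given a balanced box on $\Sigma_j$, apply Lemma 2 to the next shell with
$$\tau=\frac{q}{10b},\qquad \delta=2\sqrt n\,e^{-4q/5}.$$
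The box lies in $B(x_j,\delta)$, and $\delta\le e^{-b\tau}$ because $q$ is large.

Rotate the obstacle about the origin so that $\bar x$ goes to $x_j$ and the right singular vectors of $A$ go to the vectors $\pm f_l$. Match them so that the corresponding singular values $s_l$ are ordered in the same way as the $q_l$. The freedom of sign lets us do this within $\mathcal{SO}(n)$.

The error in Lemma 2 is at most $4n\,e^{-3q/2}$, whereas $s_le^{-q_l}\ge e^{-13q/10}$. The image of the box therefore lies in a box on $\Sigma_{j+1}$, centered at $P(x_j)$ and aligned with the left singular vectors, with exponents
$$q_l'=q_l-\log s_l-\log3 .$$
For large $q$, their mean satisfies
$$q'\ge q+\frac{\eta\tau}{n-1}-\log3\ge\Lambda q,\qquad \Lambda=1+\frac{\eta}{20b(n-1)}.$$
The differences $q_l-q_{l'}$ and $\log s_l-\log s_{l'}$ have the same sign, and each has modulus at most $q/5$. Hence $|q_l'-q_{l'}'|\le q/5\le q'/5$, and the new box is balanced.

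By induction, every trajectory through the first box spends a time at least $c\Lambda^j$ in shell $j$. A ball of uniform radius just outside $\Sigma_0$ flows radially into that box. This proves the first statement of (a).

**Step 3: the planar rate.** Let $n=2$. Suppose that the beam meets the outer circle of a shell inside an open arc $I$ of length $e^{-q}$, with $q$ large. Rotate the obstacle so that $x_s$ is an endpoint of $I$.

Let $x\in I$ have crossing time $t$, and put $\xi(s)=\Phi_s(x)-\Phi_s(x_s)$. Then
$$\|\dot\xi-J\xi\|\le C\big(\|k(\Phi_s(x))\|+\|k(\Phi_s(x_s))\|\big)\|\xi\| .$$
If both points are near $x^\star$, this follows from the $C^2$ bounds and (8). Otherwise it follows from (8) and the Lipschitz bound.

We have $\|e^{Js}\|\le Ce^{\mu s}$ and $\|\xi(t)\|\ge1$. Variation of constants, Grönwall's inequality and (5) give $q\le\mu t+C\sqrt t$. Consequently $\mu t\ge q-C\sqrt q$.

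The map $P$ is locally Lipschitz on $I$. Almost every point of $I$ is regular, because the flow is transverse to $I$. At such a point, (11), the determinant computation in (12), and $a\ge\nu\mu$ give
$$\log|P'(x)|\le-(\nu-1)\mu t+C\sqrt t\le-(\nu-1)q+C\sqrt q .$$
Thus $P(I)$ lies in an open arc of length $e^{-q'}$, where $q'=\nu q-C\sqrt q$.

If the initial exponent is large, the successive exponents $q^{(j)}$ grow at least geometrically. The product $\prod_j\big(1-C/\sqrt{q^{(j)}}\big)$ then converges to a positive number, so $q^{(j)}\ge c\nu^j$. The last crossing takes a time at least $c\nu^N$. This completes (a).

**Step 4: most initial states.** Take the chain of Step 2, and put $f_0=\hat x_0$. The trajectory from $x_0$ meets every ball $B(c_j,\rho)$, since a purely radial crossing takes bounded time. It is radial between these balls. Therefore
$$\|\hat c_j-f_0\|\le2\rho N/D\le2\rho/L .$$

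For $\zeta\in f_0^\perp$, define the rotation $Q_\zeta=\exp(\zeta f_0^{\mathsf T}-f_0\zeta^{\mathsf T})$. The derivative of $\zeta\mapsto Q_\zeta f_0$ at zero is the inclusion of $f_0^\perp$. By continuity there is $\theta_n>0$, depending only on $n$, such that
$$\|Q_\zeta f-Q_{\zeta'}f\|\ge\tfrac12\|\zeta-\zeta'\|\quad\text{whenever }\|\zeta\|,\ \|\zeta'\|,\ \|f-f_0\|\le\theta_n .$$
Our choice of $L_0$ ensures that $2\rho/L\le\theta_n$.

Rotate the chain by $Q_\zeta$ for every $\zeta$ of norm at most $\theta_n$ in a cubic lattice of spacing $2L/D$. The union of these copies is a world, which we call a *layer*. Since $L>4\rho$, no ray from the origin meets two of the balls $B(c_i,\rho)$ in the same shell. Each copy therefore delays its own beam exactly as before.

There are at least $cD^{n-1}$ copies. Their first boxes contain disjoint caps of angular radius $c/D$. Together these caps cover a fraction at least $c_1>0$ of the outer sphere, with $c_1$ independent of $N$ and $D$. Averaging over $\mathcal{SO}(n)$ shows that, for any distribution on that sphere, some rotation of the layer delays at least a fraction $c_1$ of its mass by $c\Lambda^N$.

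Choose an integer $n_\varepsilon\ge1$ with $(1-c_1)^{n_\varepsilon}\le\varepsilon$, and put $N+1=\lfloor\ell/(n_\varepsilon L)\rfloor$. Stack $n_\varepsilon$ layers between the radii $D$ and $D+\ell$. Choose their rotations from the outside in, each for the distribution of the trajectories that arrive without having been delayed. Trajectories that never arrive have $T=\infty$. The undelayed mass is at most $\varepsilon$ at the end, which proves (b).

**Step 5: disturbances.** In Step 2, each crossing lasts at most $b\tau=q/10$. By Grönwall's inequality, a disturbance moves the trajectory by at most $e^{Cq}\Delta$ during a crossing. When this quantity is small, transversality gives the same type of bound for the arrival point and the arrival time. Along the undisturbed crossing, $h\ge e^{-Cq}$, because $\dot h\ge-\alpha(h)$.

Suppose that $q\le q_{\max}=c_2\log(1/\Delta)$, with $c_2$ small. Then the disturbed trajectory stays safe and spends a time at least $\tau/2$ in the shell. Its additional error is smaller than every $s_le^{-q_l}$, so it is absorbed by the factor $3$ in Step 2.

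Whenever the new mean exponent exceeds $q_{\max}$, subtract the same amount from all exponents to bring it back to $q_{\max}$. This enlarges the box and keeps it balanced. Shell $j$ then costs a time at least $c\min\{\Lambda^j,\log(1/\Delta)\}$, which proves (c). ∎

### D. Proof of Theorem 4

Let $\nu_+>\nu$. By (4), there is $\ell_0$ such that, in every world, $\nu_i\le\nu_+$ whenever $\|x_i^\star\|\ge R_0+\ell_0$. Theorem 2 therefore applies to all worlds with any $\nu'>\nu$. If $\nu<1$, taking $\nu'<1$ gives (i). For general $\nu$, integrating the tail bound gives
$$\mathcal T_N\le CN\sum_{j=0}^N(\nu')^j$$
for large $N$. This proves the upper bound in (iii).

Now let $1<\nu_-<\nu$. The hypothesis of Theorem 3 holds with $\nu_-$ for all large $D$.

For (ii), take $D=\ell=\theta R$, where $\theta$ is so small that the volume of $B(0,2\theta R)$ is at most $\varepsilon/2$ times that of the annulus $\{2\theta R\le\|x\|\le R\}$. Then apply Theorem 3(b), with $\varepsilon/2$, to the uniform distribution on this annulus.

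For the lower bounds in (iii), take $D=\ell=(N+1)L$. Theorem 3(a) gives $\mathcal T_N\ge cN^{-n}\Lambda^N$ for large $N$. In the plane it gives $\mathcal T_N\ge cN^{-2}\nu_-^N$, and we let $\nu_-$ tend to $\nu$. Finally, for any $\nu$, a world whose obstacles are all far away shows that $\mathcal T_N\ge c$ for large $N$. This settles the case $\nu\le1$. ∎

## REFERENCES

[1] A. D. Ames, J. W. Grizzle and P. Tabuada. Control barrier function based quadratic programs with application to adaptive cruise control. *IEEE Conference on Decision and Control*, 2014.

[2] A. D. Ames, S. Coogan, M. Egerstedt, G. Notomista, K. Sreenath and P. Tabuada. Control barrier functions: theory and applications. *European Control Conference*, 2019.

[3] M. F. Reis, A. P. Aguiar and P. Tabuada. Control barrier function based quadratic programs introduce undesirable asymptotically stable equilibria. arXiv:2003.07819, 2020.

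[4] D. E. Koditschek and E. Rimon. Robot navigation functions on manifolds with boundary. *Advances in Applied Mathematics* 11, 1990.

[5] X. Tan and D. V. Dimarogonas. On the undesired equilibria induced by control barrier function based quadratic programs. arXiv:2104.14895.

[6] G. Notomista and M. Saveriano. Safety of dynamical systems with multiple non-convex unsafe sets using control barrier functions. arXiv:2106.06330.

[7] M. F. Reis and A. P. Aguiar. On the stability of undesirable equilibria in the quadratic program framework for safety-critical control. arXiv:2402.08027.

[8] P. Mestres, Y. Chen, E. Dall'Anese and J. Cortés. Control barrier function-based safety filters: characterization of undesired equilibria, unbounded trajectories, and limit cycles. arXiv:2501.09289.

[9] Y. Chen, P. Mestres, J. Cortés and E. Dall'Anese. Independence of closed-loop equilibria and stability from the choice of control barrier function for a given safe set. arXiv:2409.06808.

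[10] R. M. May and W. J. Leonard. Nonlinear aspects of competition between three species. *SIAM Journal on Applied Mathematics* 29, 1975.

[11] M. Krupa and I. Melbourne. Asymptotic stability of heteroclinic cycles in systems with symmetry. *Ergodic Theory and Dynamical Systems* 15, 1995.

[12] E. Stone and P. Holmes. Random perturbations of heteroclinic attractors. *SIAM Journal on Applied Mathematics* 50, 1990.

[13] S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. Póczos and A. Singh. Gradient descent can take exponential time to escape saddle points. *Advances in Neural Information Processing Systems*, 2017.

[14] S. Zuo. A realistic example in 2 dimension that gradient descent takes exponential time to escape saddle points. arXiv preprint, 2020.

[15] A. Rantzer. A dual to Lyapunov's stability theorem. *Systems & Control Letters* 42, 2001.

[16] D. Angeli. An almost global notion of input-to-state stability. *IEEE Transactions on Automatic Control* 49, 2004.

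[17] Ö. Arslan and D. E. Koditschek. Sensor-based reactive navigation in unknown convex sphere worlds. *International Journal of Robotics Research* 38, 2019.
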